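# Comparing Neural Representations from Reusable Embeddings: The Exact Cost of a Symmetric Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity between internal representations can be predicted from trained weights by embedding each site once and comparing the stored embeddings. To make the score independent of order, the comparison head is often given only the sum, absolute difference and product of two embeddings. Yet these features also forget which site each coordinate came from. In this paper, we determine what that costs. On a $d$-parameter family of sites, such predictors approximate every continuous symmetric relation if and only if the embedding has at least $\lfloor 3d/2\rfloor$ coordinates. One quadratic encoder attains this width for all relations at once. Below it, approximation fails already for CKA between single softplus neurons, even when the encoder is tuned to this relation and the head is arbitrary. If encoder and head must be Lipschitz, exact representation requires width $2d-1$.

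## 1 Introduction

Searching a collection of trained networks for related layers requires many evaluations of a score such as CKA (Kornblith et al., 2019). Lin, Herbst and Jegelka (2026) propose to predict these scores from weights. Their estimator PARIS-Ind maps the computation upstream of a site $u$ to a reusable embedding $z(u)\in\mathbb R^k$ and applies a metric head. Their PARIS-Joint lets the two sites interact before scoring, and is generally more accurate. To locate the source of this advantage, they test a control, PARIS-Ind-MLP, which keeps the embeddings independent and feeds an MLP with

$$
\Pi(z,z')=\big[\,z+z'\;\big\Vert\;|z-z'|\;\big\Vert\;z\odot z'\,\big].
$$

These features are invariant under exchanging the sites, as intended. They are also invariant under exchanging any subset of coordinates. For example, the embeddings $(0,0),(1,1)$ give the same features as $(0,1),(1,0)$. An encoder can therefore identify every site while the head cannot identify the pair. Redundant coordinates may repair the loss, so we ask:

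> *How wide must a reusable site embedding be for this head to recover representation similarity?*

For sites described by $d$ parameters, the answer is exactly $\lfloor 3d/2\rfloor$. To our knowledge, the best bounds available from earlier work are $d$, from the Borsuk–Ulam theorem, and $2d-1$, from phase retrieval.

The main difficulty is the lower bound. Finding two pairs with equal features is not enough, since an encoder trained for one relation could place its collisions where the scores agree. We show instead that every narrow encoder has two long lists of sites whose predicted correspondence matrix is symmetric. The number of resulting equations is quadratic in the length of the lists, whereas the number of free parameters is linear. A generic CKA relation cannot satisfy them all.

**Our contributions.** *(i)* We construct an encoder of width $\lfloor 3d/2\rfloor$ that serves every continuous symmetric relation. *(ii)* We prove a matching approximation lower bound for a single CKA relation. *(iii)* We show that a single metric forces width $2d-1$ on all Lipschitz predictors that represent it.

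## 2 Related work

Our question connects learned comparison of representations with the dimension theory of invariant features.

**Learning to compare representations.** Lin et al. (2026) characterize the finite score tables that their metric head can realize, and bound its uniform approximation error. They study the MLP head empirically. Similar features are used for sentence pairs (Tai et al., 2015) and link prediction (Grover and Leskovec, 2016).

**Sorting and phase retrieval.** Knowing $\Pi(z,z')$ is equivalent to knowing the sorted pair in each coordinate. For linear encoders, recovering the two sites is equivalent to real phase retrieval (Balan and Tsoukanis, 2023), where $2d-1$ measurements are necessary and sufficient (Balan et al., 2006). Our encoder is narrower for every $d\ge3$. The sufficiency half of Theorem 4 is known from this literature.

**Lower bounds for functions on sets.** Wagstaff et al. (2022) determine the width needed for approximation by sum pooling of scalars. Syed et al. (2026) treat vectors, up to a constant factor. Our features are equivalent to sum pooling of $(z,z\odot z)$, so those results locate our threshold only up to such a factor. Non-embedding theorems for the space of unordered pairs obstruct injective features. They do not obstruct a single relation, which is itself one symmetric feature.

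**Forbidden grids.** Finite sets of words whose pairs are determined coordinatewise are called separable codes. Over large alphabets, their optimal rate is asymptotically $2/3$ (Gao and Ge, 2014), the discrete counterpart of our ratio $3/2$. Our split of the coordinates follows the counting idea of Kővári, Sós and Turán (1954). Blagojević, Bukh and Karasev (2013) used equivariant topology to find grids in hypersurfaces. We combine the parity proof of Borsuk–Ulam (see Matoušek, 2003) with the method of Lebesgue's covering theorem.

## 3 Width of reusable site embeddings

**Notation.** Fix $d\ge2$, let $e=\lfloor d/2\rfloor$, and identify sites with points of $\mathcal S=[1,2]^d$. Thus $d+e=\lfloor3d/2\rfloor$. The coordinates may be weights, or parameters of a family of trained computations. The distance between unordered pairs is

$$
\operatorname{dist}(\{u,v\},\{u',v'\})=\min\{\|u-u'\|+\|v-v'\|,\ \|u-v'\|+\|v-u'\|\}.
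$$

### 3.1 Problem formulation

A *relation* is a continuous symmetric function $y:\mathcal S^2\to\mathbb R$. A *predictor of width $k$* has the form

$$
\widehat y(u,v)=\rho\big(\Pi(z(u),z(v))\big),
$$

where $z:\mathcal S\to\mathbb R^k$ is continuous and $\rho$ is any function. This covers every graph metanetwork that depends continuously on the weights, regardless of its size. We call width $k$ *universal* if every relation is a uniform limit of such predictors. Both $z$ and $\rho$ may depend on the relation and on the desired accuracy.

For comparison, one can enforce symmetry by averaging an unrestricted head over the two input orders. The minimal width is then $d$. The identity encoder suffices. If $k<d$, Borsuk–Ulam on the inscribed sphere gives $z(u)=z(v)$ with $\|u-v\|=1$, so the relation $\|u-v\|$ incurs error at least $1/2$.

### 3.2 Encoding a site with quadratic coordinates

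We append $e$ slightly curved coordinates to the site:

$$
z(u)=\Big(u,\ \big(\langle \ell_j,u\rangle+\tfrac\eta2\,u^\top H_ju\big)_{j=1}^{e}\Big),
\tag{1}
$$

where $\ell_j\in\mathbb R^d$ and $H_j$ is symmetric. The first $d$ coordinates reveal the axis-parallel box spanned by two sites, but not which diagonal joins them. An extra linear coordinate gives one test of the diagonal, through its absolute difference. Its sum is already known. An extra quadratic coordinate gives two tests, because its sum is informative too.

For example, when $d=3$ one can append the single coordinate $u_1+u_2+u_3+\eta\,u_2(u_1-u_3)$ for small $\eta>0$.

### 3.3 Theoretical properties

We state the results here and prove them in the appendices.

**Theorem 1 (Sufficiency).** *For almost every $(\ell_j,H_j)_{j\le e}$ and all sufficiently small $\eta>0$, there is a constant $C$ such that the encoder (1) satisfies*

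$$
\operatorname{dist}(\{u,v\},\{u',v'\})\le C\,\big\|\Pi(z(u),z(v))-\Pi(z(u'),z(v'))\big\|^{1/2}
$$

*on $\mathcal S$. With this encoder, every relation is represented exactly by a continuous head.*

Approximating the encoder and head on compact sets gives uniform approximation by ordinary MLPs.

For the converse, let site $u$ be a single softplus neuron with weights $u$ and unit bias:

$$
\phi_u(\xi)=\log\big(1+\exp(\langle u,\xi\rangle+1)\big),\qquad \xi\in\mathbb R^d.
$$

Linear CKA between one-dimensional representations is their squared correlation. The chordal CKA distance under a reference distribution $\mu$ is therefore

$$
y_\mu(u,v)=\sqrt{1-\operatorname{corr}_\mu(\phi_u,\phi_v)^2}.
$$

**Theorem 2 (Necessity).** *There are a distribution $\mu$ on $\mathbb R^d$ and $\varepsilon>0$ with the following property. Let $\mu_n$ be the empirical distribution of the first $n$ independent samples from $\mu$. Almost surely, for all sufficiently large $n$, every predictor of width $k<\lfloor3d/2\rfloor$ satisfies*

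$$
\sup_{u,v\in\mathcal S}|\widehat y(u,v)-y_{\mu_n}(u,v)|\ge\varepsilon .
$$

**Corollary 3.** *Width $k$ is universal if and only if $k\ge\lfloor3d/2\rfloor$.*

The inverse in Theorem 1 is only Hölder continuous. No choice of nonlinear encoder makes the whole predictor Lipschitz below the phase retrieval width.

**Theorem 4 (Stability).** *Every Lipschitz relation has an exact representation of width $k$ with Lipschitz $z$ and $\rho$ if and only if $k\ge2d-1$. For some norm $N$ on $\mathbb R^d$, the relation $N(u-v)$ already requires this width.*

## 4 Discussion

The way symmetry is imposed changes how many degrees of freedom an embedding can serve. The last column below uses the width chosen by Lin et al. (2026).

| Head | Minimal width | Largest $d$ at width 128 |
|---|---|---|
| Average over both orders | $d$ | 128 |
| Coordinatewise features $\Pi$ | $\lfloor3d/2\rfloor$ | 85 |
| $\Pi$, exact with Lipschitz encoder and head | $2d-1$ | 64 |

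The final head of PARIS-Joint also uses $\Pi$, but its inputs depend on both sites and could hold the score itself in one coordinate. A comparison with PARIS-Ind-MLP thus combines two effects: the removal of interaction, and the loss of information in $\Pi$. Averaging over both orders removes the second effect while keeping the embeddings reusable.

Our results concern uniform error, and the constant $\varepsilon$ is not explicit. They do not show that collisions cause the performance gap measured by Lin et al., since collisions can occupy a set of small measure. Quantitative average-case bounds under a Lipschitz budget remain open.

# Appendices

## A General position

We use the following standard fact three times.

**Lemma 5.** *Let $M$ be a smooth manifold of dimension $p$, and let $\Lambda\subset\mathbb R^n$ be open. Let $\Psi:M\times\Lambda\to\mathbb R^q$ be $C^1$, with surjective derivative in $\lambda\in\Lambda$ everywhere. If $q>p$, then $\Psi(\cdot,\lambda)$ has no zero for almost every $\lambda$.*

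*Proof.* The zero set is a $C^1$ manifold of dimension $p+n-q<n$, so its projection to $\Lambda$ has measure zero. ∎

## B Proof of Theorem 1

For $c\in\mathcal S$ and $a,b\in\mathbb R^d$, define

$$
E_\eta(c,a,b)=\sum_{i\le d}|a_ib_i|+\sum_{j\le e}\Big(|a^\top H_jb|+|\langle\ell_j+\eta H_jc,a\rangle\langle\ell_j+\eta H_jc,b\rangle|\Big).
$$

We first show that, for almost every choice of coefficients, $E_0$ has no zero with $\|a\|=\|b\|=1$.

At such a zero, $a$ and $b$ have disjoint supports. Hence $(a,b)$ lies in one of finitely many products $S^{s-1}\times S^{d-s-1}$, each of dimension $d-2$. For each $j$, we also have $a^\top H_jb=0$ and one of $\langle\ell_j,a\rangle=0$ or $\langle\ell_j,b\rangle=0$.

Fix the product and these alternatives. We obtain $2e$ linear equations in the coefficients. They involve separate blocks of variables, and each is nontrivial: for $H=ab^\top+ba^\top$ we have $a^\top Hb\ge1$. Since $2e>d-2$, Lemma 5 applies.

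By compactness and homogeneity, for all small $\eta>0$ there is $\kappa>0$ such that

$$
E_\eta(c,a,b)\ge\kappa\|a\|\|b\|\qquad\text{for all }c\in\mathcal S,\ a,b\in\mathbb R^d.
\tag{2}
$$

Write a pair of sites as $c\pm h$. Every coordinate $z_i$ has degree at most two, so

$$
z_i(c+h)+z_i(c-h)=2z_i(c)+h^\top(\nabla^2z_i)h,
$$

$$
\big(z_i(c+h)-z_i(c-h)\big)^2=4\langle\nabla z_i(c),h\rangle^2 .
$$

Consequently, $c$ and the numbers

$$
h_i^2,\qquad h^\top H_jh,\qquad\langle\ell_j+\eta H_jc,h\rangle^2
\tag{3}
$$

are polynomial functions of the features.

Suppose the features of $c\pm h$ and $c'\pm h'$ are at distance $\Delta$. All quantities are bounded, and $\|c-c'\|\le\Delta$. Thus each expression in (3), with $c$ held fixed, changes by $O(\Delta)$ when $h$ is replaced by $h'$. The absolute values of these changes are exactly the terms of $E_\eta(c,h-h',h+h')$. By (2),

$$
\min\{\|h-h'\|,\|h+h'\|\}=O(\Delta^{1/2}),
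$$

which proves the inequality.

The features therefore embed the compact space of unordered pairs homeomorphically. Every relation is a continuous function on the image, and Tietze's theorem extends it to a head on $\mathbb R^{3(d+e)}$. ∎

## C Proof of Theorem 2

Set $m=4d+2$. Given radii $1/(6m)=r_1>r_2>\dots>r_m>0$, let $\mathcal L$ be the set of configurations $\mathbf x=(u_1,v_1,\dots,u_m,v_m)\in\mathcal S^{2m}$ satisfying at least one of the following:

- **(a)** any two of the $2m$ points are at distance at least $r_m$;
- **(b)** $\|u_j-v_j\|=2r_j$ for every $j$.

This set is compact and does not depend on the encoder. For a function $y$ on $\mathcal S^2$, put

$$
A_y(\mathbf x)=\max_{i<j}|y(u_i,v_j)-y(u_j,v_i)|.
$$

Note that $|A_y-A_{y'}|\le2\|y-y'\|_\infty$. We show that every narrow predictor has $A_{\widehat y}=0$ somewhere on $\mathcal L$, while a suitable CKA relation has $A_y>0$ throughout $\mathcal L$.

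### C.1 Narrow encoders force a symmetric matrix

**Lemma 6.** *Let $f:\mathcal S\to\mathbb R^{d-1}$ and $g:\mathcal S\to\mathbb R^{e}$ be continuous. For any choice of radii as above, there are $\mathbf x\in\mathcal L$ and $\alpha,\beta\in\mathbb R^e$ such that*

$$
f(u_j)=f(v_j),\qquad g(u_j)=\alpha,\qquad g(v_j)=\beta\qquad(j=1,\dots,m).
$$

*Proof.* Let $Q=[-1,1]^{d+1}$. For $t\in Q$, put $c(t)=\frac32\mathbf 1+\frac14(t_1,\dots,t_d)$, and let $r(t)$ increase affinely from $r_m$ to $r_1$ with $t_{d+1}$. For $w\in S^{d-1}$, the points $c(t)\pm r(t)w$ lie in $\mathcal S$. Define

$$
F(t,w)=f(c+rw)-f(c-rw),\qquad G(t,w)=\{g(c+rw),\,g(c-rw)\},
$$

where the value of $G$ is an unordered pair.

The map $F$ is odd in $w$ and $G$ is even. Hence $G$ and the compact set $Z=\{F=0\}$ are well defined on $M=Q\times\mathbb{RP}^{d-1}$. Let $Y=G(M)$. For $\omega\in Y$, let $K_\omega\subset Q$ be the projection of $Z\cap G^{-1}(\omega)$.

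**Claim.** *Some $K_\omega$ has a connected component that meets two opposite faces of $Q$.*

Suppose not.

*Step 1: a cover of low multiplicity.* Each compact set $K_\omega$ can be covered by finitely many disjoint open subsets of $Q$, none of which meets two opposite faces. Indeed, each component has a clopen neighborhood in $K_\omega$ avoiding all faces that the component avoids. Take a finite subcover, make its members disjoint, and thicken them slightly. Call the resulting sets the *pieces* of $\omega$, and let $O_\omega$ be their union.

The set

$$
V_\omega=Y\setminus G\big(\{(t,[w])\in Z:t\notin O_\omega\}\big)
$$

is an open neighborhood of $\omega$ in $Y$.

The space of unordered pairs in $\mathbb R^e$ is a countable union of compact sets homeomorphic to subsets of $\mathbb R^{2e}$. One can use closed balls in the diagonal and small closed balls away from it. A separable metric space that is a countable union of closed sets of dimension at most $2e$ has dimension at most $2e$. Every open cover of a compact subset then has a finite open refinement of multiplicity at most $2e+1$ (Hurewicz and Wallman, 1941, Chapters III and V).

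Take such a refinement of $(V_\omega)$, and recall that $2e+1\le d+1$. For each member $V$, choose one $\omega$ with $V\subset V_\omega$. For each piece $O$ of this $\omega$, form the open set

$$
W=G^{-1}(V)\cap\{t\in O\}\subset M.
$$

These finitely many sets cover $Z$. Since the pieces of each $\omega$ are disjoint, every point lies in at most $d+1$ of them.

*Step 2: a map without zeros on $Z$.* Assign to each $W$ a vector $p_W\in\mathbb R^{d+1}$. Require its $i$th coordinate to be positive if the corresponding piece meets $\{t_i=1\}$, and negative if it meets $\{t_i=-1\}$. These requirements are consistent and open, so we can also make any $d+1$ or fewer of the vectors linearly independent.

Take a partition of unity $\chi_0,(\chi_W)$ subordinate to the cover of $M$ by $M\setminus Z$ and the sets $W$. Put

$$
P=\chi_0\,t+\sum_W\chi_W\,p_W .
$$

On $Z$, this is a convex combination of linearly independent vectors, so $P\ne0$. Moreover, $t_iP_i>0$ wherever $|t_i|=1$.

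*Step 3: parity.* Let $L$ be the tautological line bundle of $\mathbb{RP}^{d-1}$, whose sections correspond to odd functions of $w$. Then $(P,F)$ is a nowhere vanishing section of $\mathbb R^{d+1}\oplus L^{\oplus(d-1)}$ over $M$. The rank of this bundle equals $\dim M=2d$.

The section $(t,w_1,\dots,w_{d-1})$ has exactly one zero in $M$, and this zero is transverse. By the sign condition on $P$, the linear homotopy between the two sections has no zeros over $\partial Q$. Smooth the homotopy and perturb it slightly to be transverse, preserving these properties. Its zero set is then a compact one-dimensional manifold with exactly one boundary point. This is impossible, and the claim follows.

Now take $\omega=\{\alpha,\beta\}$ from the claim. Each $t\in K_\omega$ provides points $u=c+rw$ and $v=c-rw$ with $f(u)=f(v)$. Replacing $w$ by $-w$ if necessary gives $g(u)=\alpha$ and $g(v)=\beta$.

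If the component meets both faces $t_{d+1}=\pm1$, then $r$ takes every value $r_1,\dots,r_m$ on it. This gives a configuration of type (b).

Otherwise, some coordinate of $c$ ranges over an interval of length $1/2$. Choose $m$ points of the component at which this coordinate is spaced by $1/(2m)=3r_1$. Sites from different pairs are then at distance at least $r_1$, and sites in the same pair at distance at least $2r_m$. This gives type (a). ∎

Consider any predictor of width $k\le(d-1)+e$. After padding with zeros, write $z=(f,g)$. Lemma 6 gives $z(u_j)=(f_j,\alpha)$ and $z(v_j)=(f_j,\beta)$, where $f_j=f(u_j)$. Since

$$
\Pi\big((f_i,\alpha),(f_j,\beta)\big)=\Pi\big((f_j,\alpha),(f_i,\beta)\big),
$$

we obtain

$$
A_{\widehat y}(\mathbf x)=0\quad\text{for some }\mathbf x\in\mathcal L.
\tag{4}
$$

### C.2 Independence of softplus neurons

**Lemma 7.** *For distinct $x_1,\dots,x_s\in\mathcal S$, the functions $\phi_{x_1},\dots,\phi_{x_s}$ are algebraically independent.*

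*Proof.* Choose $\zeta\in\mathbb R^d$ such that the numbers $b_a=\langle x_a,\zeta\rangle$ are distinct and nonzero. Along the line $\xi=\tau\zeta$, the functions are $\log(1+\exp(b_a\tau+1))$.

The entire function inside the $a$th logarithm has simple zeros, all on the line $\operatorname{Re}\tau=-1/b_a$. These lines are distinct. Analytic continuation around one such zero therefore adds $2\pi\mathrm i$ to the $a$th function and leaves the others unchanged.

A polynomial relation persists under continuation. Evaluating at $\tau=0$, the polynomial must vanish on a translate of $(2\pi\mathrm i\mathbb Z)^s$. Hence it is zero. ∎

### C.3 Choosing the reference distribution

*Step 1: configurations with nearby points.* Let $\nu$ be the standard Gaussian distribution. By Lemma 7, each $\phi_u$ has positive variance, and $y_\nu(u,v)>0$ for $u\ne v$. The variances are bounded below on $\mathcal S$, and $y_\nu$ is continuous with zero diagonal.

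Starting from $r_1=1/(6m)$, we can therefore choose decreasing radii such that

$$
\max_{\|u-v\|=2r_{j+1}}y_\nu(u,v)<\min_{\|u-v\|=2r_j}y_\nu(u,v).
\tag{5}
$$

These radii fix $\mathcal L$.

Suppose two points of $\mathbf x\in\mathcal L$ coincide. Then $\mathbf x$ has type (b), and for some $i\ne j$ one of the following holds.

- If $u_i=u_j$ or $v_i=v_j$, then
$$|y_\nu(u_i,v_j)-y_\nu(u_j,v_i)|=|y_\nu(u_i,v_i)-y_\nu(u_j,v_j)|,$$
which is positive by (5).
- If $u_i=v_j$, then $u_j\ne v_i$ because $r_i\ne r_j$. Hence $y_\nu(u_i,v_j)=0<y_\nu(u_j,v_i)$.

In both cases $A_{y_\nu}(\mathbf x)>0$. By compactness, there are $\delta,\gamma>0$ such that

$$
A_{y_\nu}(\mathbf x)\ge\gamma\quad\text{whenever }\mathbf x\in\mathcal L\text{ has two points within distance }\delta.
\tag{6}
$$

*Step 2: separated configurations.* Let $\mathcal C$ be the compact set of configurations $(x_1,\dots,x_{2m})\in\mathcal S^{2m}$ whose points are pairwise at distance at least $\delta$. Write $\phi_0=1$ and $\phi_a=\phi_{x_a}$.

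By Lemma 7, the products $\phi_a\phi_b$ with $0\le a\le b\le2m$ are linearly independent. They are thus independent on some finite set of inputs, and remain so for nearby configurations. By compactness, a single list $\xi_1,\dots,\xi_J$ works throughout an open neighborhood $U\subset\mathbb R^{2md}$ of $\mathcal C$.

For $\lambda\in(0,\infty)^J$, let $\nu_\lambda$ be the normalization of $\nu+\sum_l\lambda_l\delta_{\xi_l}$. Put

$$
B_{ab}=\int\phi_a\phi_b\,d\nu+\sum_l\lambda_l\,\phi_a(\xi_l)\phi_b(\xi_l).
$$

For $a,b\ge1$,

$$
\operatorname{corr}_{\nu_\lambda}(\phi_a,\phi_b)=\frac{B_{00}B_{ab}-B_{0a}B_{0b}}{\sqrt{(B_{00}B_{aa}-B_{0a}^2)(B_{00}B_{bb}-B_{0b}^2)}}.
$$

By the choice of inputs, the derivative of $\lambda\mapsto(B_{ab})_{a\le b}$ is surjective. For $1\le a<b$, some direction in $\lambda$ therefore changes $B_{ab}$ alone. It changes the corresponding correlation at a nonzero rate and leaves all other correlations fixed.

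For each choice of signs $\sigma_{ij}\in\{\pm1\}$, consider the smooth map

$$
\Psi_\sigma(\mathbf x,\lambda)=\Big(\operatorname{corr}_{\nu_\lambda}(\phi_{u_i},\phi_{v_j})-\sigma_{ij}\operatorname{corr}_{\nu_\lambda}(\phi_{u_j},\phi_{v_i})\Big)_{i<j}
$$

on $U\times(0,\infty)^J$. No correlation appears twice, so its derivative in $\lambda$ is surjective. Also

$$
\binom m2=\frac{m(4d+1)}2>2md=\dim U .
$$

By Lemma 5, for almost every $\lambda$, none of the finitely many maps $\Psi_\sigma(\cdot,\lambda)$ has a zero. Equal CKA distances mean equal correlations up to sign. Hence $A_{y_{\nu_\lambda}}>0$ on $\mathcal C$ for these $\lambda$.

*Step 3: conclusion.* As $\lambda\to0$, we have $y_{\nu_\lambda}\to y_\nu$ uniformly. Choose $\lambda$ as in Step 2 with $\|y_{\nu_\lambda}-y_\nu\|_\infty\le\gamma/4$, and set $\mu=\nu_\lambda$. By (6) and Step 2, $A_{y_\mu}$ is positive on all of $\mathcal L$. Write its minimum as $4\varepsilon>0$.

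The functions $\phi_u$ and $\phi_u\phi_v$ depend continuously on a compact parameter and are dominated by a multiple of $1+\|\xi\|^2$. The uniform law of large numbers applies, and the variances under $\mu$ are bounded below. Almost surely, therefore, $\|y_{\mu_n}-y_\mu\|_\infty\le\varepsilon$ for all large $n$.

For such $n$, we have $A_{y_{\mu_n}}\ge2\varepsilon$ on $\mathcal L$. Comparing with (4) gives $\|\widehat y-y_{\mu_n}\|_\infty\ge\varepsilon$. ∎

## D Proof of Theorem 4

**Sufficiency.** Let $z(u)=Tu$, where $T$ has $2d-1$ rows and any $d$ of them are linearly independent. Suppose the features of $\{u,v\}$ and $\{u',v'\}$ are at distance $\Delta$. In each coordinate, the two minima differ by at most $\Delta$, and so do the two maxima.

This matches $(u,v)$ either to $(u',v')$ or to $(v',u')$. One matching occurs in at least $d$ coordinates. Inverting those rows shows that the pairs are at distance $O(\Delta)$. A Lipschitz relation is thus a Lipschitz function of the features, and McShane's theorem extends it to a Lipschitz head.

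**Necessity.** Consider homogeneous polynomials $q$ of degree $4d$ on $\mathbb R^d$. For linearly independent unit vectors $a,b$, the restriction $s\mapsto q(a+sb)$ can be any polynomial of degree at most $4d$. Requiring it to be even imposes $2d$ independent linear conditions on $q$.

The pairs $(a,b)$ form a manifold of dimension $2d-2$. By Lemma 5, almost every $q$ has no such even restriction. Choose one close enough to $\|\cdot\|^{4d}$ that it is positive, with positive definite Hessian, on the unit sphere. Then $N=q^{1/(4d)}$ is a norm. Moreover,

$$
\text{for all nonzero }a,b\text{ there is }s\text{ with }N(a+sb)\ne N(a-sb).
\tag{7}
$$

For independent $a,b$, this follows from the choice of $q$ after rescaling. For parallel $a,b$, take $s$ with $a=sb$.

Suppose $N(u-v)=\rho(\Pi(z(u),z(v)))$ with $z,\rho$ Lipschitz and $k\le2d-2$. By Rademacher's theorem, $z$ has a derivative $T$ at some interior point $c$. Split the rows of $T$ into two groups of size at most $d-1$. Choose a nonzero $a$ annihilated by the first group and a nonzero $b$ annihilated by the second. For every $s$,

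$$
|T(a+sb)|=|T(a-sb)|\quad\text{coordinatewise}.
$$

As $\tau\downarrow0$, the features of the pairs $c\pm\tau(a+sb)$ and $c\pm\tau(a-sb)$ therefore differ by $o(\tau)$. Since $\rho$ is Lipschitz,

$$
2\tau\,|N(a+sb)-N(a-sb)|=o(\tau).
$$

This holds for every $s$, contradicting (7). ∎
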